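\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ML}{ML}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[An extension of potential maximization and minimax]{Decomposition of games: an axiomatic extension of potential maximization and minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximizers of the potential component of a finite game can change when a strategy is duplicated. We study selection rules that are free of this defect. A solution assigns to each game a set of lotteries over strategy profiles. We require nonempty convex values, a closed graph, consistency under mixtures of games, and invariance under duplications, nonstrategic changes of payoffs, and common changes of scale.

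For two players, such a solution lets subsidies break ties if and only if, for some fixed weights on the players, it consists of the lotteries that maximize the potential component computed with their own marginals as strategy weights. For any number of players, we classify the solutions that meet our requirements and are efficient in common-interest games. Exactly one of them is anonymous. It is computed by a linear program, maximizes the potential in exact potential games, and is minimax in two-player zero-sum games. It is not an equilibrium refinement: in some games it uses strictly dominated strategies.
\end{abstract}

\maketitle

%----------------------------------------------------------------------
\section{Introduction}

A potential game comes with a natural prediction, the set of maximizers of its potential. \citet{MS} proposed this set as a refinement of Nash equilibrium, and both logit dynamics \citep{Blume} and robustness to incomplete information \citep{Ui01} support it. Since \citet{CMOP} attach a potential component to every finite game, it is tempting to extend the prediction to all games by maximizing the potential of that component.

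\citet{APSV} found an obstacle: strategically equivalent games can have very different components. They introduced a family of decompositions, indexed by weights $\mu$ on the strategies and by co-measures $\gamma$, and showed how the parameters must move when the game is transformed. This leaves open which parameters should be used for a given game, and the choice matters. Consider the coordination game
\[
\begin{array}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{s^2}&\multicolumn{1}{c}{t^2}\\ \cline{2-3}
s^1&6,\ 1&0,\ 0\\ \cline{2-3}
t^1&0,\ 0&5,\ 1\\ \cline{2-3}
\end{array}
\]
In the decomposition of \citet{CMOP}, the potential is largest at $(s^1,s^2)$, which beats $(t^1,t^2)$ by $1/2$. If row $s^1$ and column $t^2$ are each listed twice, the potential is largest at $(t^1,t^2)$, which now beats $(s^1,s^2)$ by $1$.

We ask which rules for selecting an outcome respect these strategic equivalences, and whether the decomposition has anything to do with them. The answer involves one matrix. Given two profiles $s$ and $t$, let the players switch from $s$ to $t$ one at a time, in a uniformly random order. Let $M_g(s,t)$ be the expected sum of the gains that they make, each at her own switch. The matrix $M_g$ is skew-symmetric, so it defines a symmetric zero-sum game whose pure strategies are the profiles of $g$. We call its optimal strategies the \emph{maximal lotteries} of $g$. With two players, a lottery is maximal exactly when it maximizes the potential component whose weights $\mu$ are its own marginals.

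We consider solutions that assign a nonempty convex set of lotteries to each game and have a closed graph. We ask that they be invariant under duplications, nonstrategic changes of payoffs, and common changes of scale. We also ask that a solution of two games be a solution of their mixtures. For these solutions we prove two theorems.

\begin{itemize}
\item With two players, suppose that subsidies break ties: if two lotteries are solutions and a subsidy unanimously favors one, the other ceases to be a solution. Then the solution consists of the maximal lotteries, after each player's payoffs are multiplied by a fixed positive constant (Theorem~\ref{th:two}).
\item With any number of players, the solutions that are efficient in common-interest games form an explicit family. Its only anonymous member is the set of maximal lotteries (Theorem~\ref{th:many}).
\end{itemize}

The axioms of the first theorem mention neither potentials nor inner products, and they make no comparison between the utilities of the two players. Nevertheless they produce the decomposition of \citet{APSV}, with a constant co-measure and with weights determined by the game. In the anonymous case they imply potential maximization in potential games, minimax in zero-sum games, and the selection of $1/2$-dominant equilibria.

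The theorems also have a negative side. A maximal lottery that is a product distribution is a Nash equilibrium, but a correlated one may use a strictly dominated strategy. With two players, every tie-breaking solution that meets our requirements does so in some game (Corollary~\ref{co:price}).

\subsection{Related literature}

The closest work is the axiomatic study of solution concepts through duplication and consistency. \citet{BB19} characterize maximin play in this way, \citet{BB24} characterize Nash equilibrium, and \citet{Brandl} treats correlated equilibrium. These papers assume a rationality axiom. In general games their solutions contain every pure equilibrium, so they make no selection. Our consistency axiom comes from this literature, as does the device of duplicating, permuting, and averaging strategies that is used in Lemma~\ref{le:kernel}.

\citet{HS} axiomatize a selection rule, risk dominance, for $2\times2$ games with two strict equilibria. Our tie-breaking axiom is akin to their payoff monotonicity and to the positive responsiveness of \citet{May}. The notion of $p$-dominance is due to \citet{MRS} and \citet{KM}. \citet{KK} axiomatize a cooperative value based on splitting a two-player game into common-interest and zero-sum parts. Unlike our solutions, their value depends on nonstrategic payoffs.

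Maximal lotteries of a skew-symmetric matrix were introduced in voting theory by \citet{Kreweras} and \citet{Fishburn}, and axiomatized there by \citet{BBS}. \citet{Balduzzi} use them to make the Hodge ranking of agents insensitive to redundant agents. In these settings the matrix of pairwise comparisons comes with the problem. A game compares only profiles that differ in one coordinate, so here the matrix has to be derived from the axioms. Its formula uses the random orders of \citet{Shapley}, and the general family uses sharing systems for Harsanyi dividends \citep[see][]{DHP}. \citet{Ui00} gives another link between the Shapley value and potential games.

\subsection{Structure of the paper}
Section~\ref{se:ml} defines maximal lotteries and relates them to the decomposition. Section~\ref{se:axioms} contains the axioms and the two characterizations. The proofs are in Appendix~\ref{ap:proofs}.

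%----------------------------------------------------------------------
\section{Maximal lotteries and decompositions}\label{se:ml}

\subsection{Notation and definitions}

The set of players $N=\{1,\dots,n\}$, with $n\ge2$, is fixed. A \emph{game} $g=(g^i)_{i\in N}$ consists of payoff functions on $S=\prod_i S^i$, where each $S^i$ is finite and nonempty. A \emph{lottery} is an element of the set $\Delta(S)$ of probability distributions on $S$. We identify a profile with the lottery concentrated on it, and a profile of mixed strategies with their product. Functions of profiles are extended linearly to lotteries.

A game is \emph{nonstrategic} if no player's payoff depends on her own strategy. A function $\Psi\colon S\to\R$ also denotes the \emph{common-interest game} in which every player has payoff $\Psi$. A \emph{subsidy} is a game $b$ in which each $b^i$ depends only on $s^i$.

We use the decomposition of \citet{APSV} when each $\mu^i$ is a strictly positive probability on $S^i$ and each co-measure $\gamma^i$ is a positive constant. Put $\gamma\cdot g=(\gamma^ig^i)_{i\in N}$. The game $g$ is \emph{$\gamma$-potential}, with potential $\Psi$, if $\gamma\cdot g-\Psi$ is nonstrategic. It is an \emph{exact} potential game if this holds with $\gamma\equiv1$. It is \emph{$(\mu,\gamma)$-harmonic} if
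\[
\sum_{i\in N}\gamma^i\bigl(g^i(s)-g^i(\mu^i,s^{-i})\bigr)=0\qquad\text{for all }s\in S.
\]
\citet{APSV} prove that every game is the sum of a $\gamma$-potential game and a $(\mu,\gamma)$-harmonic game, and that both are unique up to nonstrategic games. We write $\Psi_{\mu,\gamma}$ for the potential of the first summand, normalized by $\Psi_{\mu,\gamma}(\mu)=0$. When all players have equally many strategies, uniform $\mu$ and $\gamma\equiv1$ give the decomposition of \citet{CMOP}.

\subsection{Maximal lotteries}

For $U\subseteq N$, let $(t^U,s^{-U})$ be the profile that agrees with $t$ on $U$ and with $s$ elsewhere.

\begin{definition}\label{de:ml}
Let $P_i$ be the set of players who precede $i$ in a uniformly random order. The \emph{net gain} from $s$ to $t$ is
\begin{equation}\label{eq:M}
M_g(s,t)=\sum_{i\in N}\mathbb{E}\Bigl[g^i\bigl(t^{P_i\cup\{i\}},s^{-(P_i\cup\{i\})}\bigr)-g^i\bigl(t^{P_i},s^{-P_i}\bigr)\Bigr].
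\end{equation}
A lottery $\sigma$ is \emph{maximal} if $M_g(\sigma,t)\le0$ for all $t\in S$. The set of maximal lotteries is denoted by $\ML(g)$.
\end{definition}

For two players, put $C=(g^1+g^2)/2$ and $Z=(g^1-g^2)/2$. Then
\begin{equation}\label{eq:Mtwo}
M_g(s,t)=C(t)-C(s)+Z(t^1,s^2)-Z(s^1,t^2).
\end{equation}

A profile $s$ is \emph{$1/n$-dominant} if each $s^i$ is a best reply to every belief on $S^{-i}$ that gives $s^{-i}$ probability at least $1/n$. It is \emph{strictly} $1/n$-dominant if $s^i$ is the only best reply to these beliefs.

\begin{proposition}\label{pr:basic}
\leavevmode
\begin{enumerate}[\upshape(a)]
\item The set $\ML(g)$ is a nonempty polytope, cut out of $\Delta(S)$ by $|S|$ linear inequalities. It is a singleton for almost every game on $S$.
\item If $g$ has an exact potential $\Psi$, then $\ML(g)=\Delta(\argmax\Psi)$.
\item In a two-player zero-sum game, a lottery is maximal if and only if its marginals are optimal strategies.
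\item A $1/n$-dominant profile is maximal. A strictly $1/n$-dominant profile is the only maximal lottery.
\end{enumerate}
\end{proposition}

\subsection{Self-consistent weights}

For a fixed $\gamma$, a single matrix encodes the decompositions for all $\mu$.

\begin{proposition}\label{pr:decomp}
For every strictly positive mixed profile $\mu$,
\begin{equation}\label{eq:Psi}
\Psi_{\mu,\gamma}=M_{\gamma\cdot g}(\mu,\,\cdot\,).
\end{equation}
If $\Psi_{\mu,\gamma}$ is extended by continuity to all mixed profiles, the following hold.
\begin{enumerate}[\upshape(a)]
\item Let $\sigma$ have marginals $\mu$, and suppose that $n=2$ or that $\sigma$ is a product. Then $\sigma\in\ML(\gamma\cdot g)$ if and only if $\sigma$ is concentrated on the maximizers of $\Psi_{\mu,\gamma}$.
\item Every product lottery in $\ML(\gamma\cdot g)$ is a Nash equilibrium of $g$.
\item A strictly positive mixed profile $\mu$ belongs to $\ML(\gamma\cdot g)$ if and only if $g$ is $(\mu,\gamma)$-harmonic.
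\end{enumerate}
\end{proposition}

\subsection{Competing leaders}

Maximal lotteries arise when two leaders compete for followers. The model combines probabilistic voting \citep{LW} with the uniform beliefs about rank that are familiar from global games \citep{MShin}.

The leaders simultaneously announce profiles $s$ and $t$. Player $i$ has a private taste $\xi^i=\omega+\varepsilon^i$ for the second leader. Here $\omega$ is uniform on $[-3,3]$, the $\varepsilon^i$ have a common bounded symmetric density on $[-1,1]$, and all these variables are independent. After seeing the announcements and $\xi^i$, player $i$ follows one leader and plays the strategy announced for her. She receives $\beta g^i$ at the resulting profile, plus $\xi^i$ if she follows the second leader. Each leader maximizes the expected number of his followers.

\begin{proposition}\label{pr:leaders}
In every Bayesian equilibrium that follows the announcements $(s,t)$, the expected number of followers of the second leader is
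\[
\frac n2+\frac\beta6\,M_g(s,t)+O(\beta^2)\qquad\text{as }\beta\downarrow0.
\]
Hence every limit point, as $\beta\downarrow0$, of equilibrium strategies of a leader is a maximal lottery.
\end{proposition}

%----------------------------------------------------------------------
\section{Compatibility between solutions and game transformations}\label{se:axioms}

\subsection{Axioms}\label{su:axioms}

A \emph{solution} $F$ assigns to every game $g$, on every $S$, a set $F(g)\subseteq\Delta(S)$. We impose three requirements throughout.

\begin{enumerate}[\upshape({A}1)]
\item \emph{Regularity.} Each $F(g)$ is nonempty and convex. For each $S$, the graph of $F$ is closed.
\item \emph{Invariance.} If the maps $\pi^i\colon R^i\to S^i$ are onto, a lottery on $\prod_iR^i$ belongs to $F(g\circ\pi)$ if and only if its image under $\pi$ belongs to $F(g)$. Moreover, $F(ag+h)=F(g)$ whenever $a>0$ and $h$ is nonstrategic.
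\item \emph{Consistency.} $F(g)\cap F(g')\subseteq F(\lambda g+(1-\lambda)g')$ for all games $g,g'$ on the same $S$ and all $\lambda\in[0,1]$.
\end{enumerate}

Axiom (A2) covers the permutations, duplications, and pseudo-translations of \citet{APSV}. It allows any division of probability among duplicates, correlated or not. Axiom (A3) concerns a coin toss that decides between two games: a lottery that is a solution whatever the outcome is also a solution before the toss.

These axioms do not force any selection. For instance, coarse correlated equilibrium satisfies them. Selection comes from either of the first two properties below.

\begin{definition}
\leavevmode
\begin{enumerate}[(a)]
\item $F$ is \emph{responsive} if the following holds for all $\sigma,\tau\in F(g)$ and every subsidy $b$. If $b^i(\tau)\ge b^i(\sigma)$ for all $i$, with at least one strict inequality, then $\sigma\notin F(g+b)$.
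\item $F$ is \emph{efficient} if $F(\Psi)\subseteq\Delta(\argmax\Psi)$ for every common-interest game $\Psi$.
\item $F$ is \emph{anonymous} if it commutes with permutations of the players.
\end{enumerate}
\end{definition}

\subsection{Two players}\label{su:two}

\begin{theorem}\label{th:two}
Let $n=2$. A solution $F$ satisfies {\upshape(A1)--(A3)} and is responsive if and only if there are constants $\gamma^1,\gamma^2>0$ such that
\[
F(g)=\ML(\gamma\cdot g)\qquad\text{for every game }g.
\]
The ratio $\gamma^1/\gamma^2$ is determined by $F$. It equals $1$ if and only if $F$ is anonymous.
\end{theorem}

By Proposition~\ref{pr:decomp}(a), every such solution maximizes the $(\mu,\gamma)$-potential component, with $\mu$ equal to the marginals of the selected lottery. In the game of the Introduction, the anonymous solution selects $(s^1,s^2)$, however the strategies are duplicated. The next example shows what the axioms cost.

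\begin{example}\label{ex:dominated}
In the following game, row $1$ is strictly dominated.
\[
\begin{array}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{0}&\multicolumn{1}{c}{1}\\ \cline{2-3}
0&0,\ 0&0,\ -1\\ \cline{2-3}
1&-1,\ 0&-1,\ 5\\ \cline{2-3}
\end{array}
\]
We have $M_g(00,11)=M_g(11,01)=M_g(01,00)=1$, and the net gain from each of these three profiles to $10$ is negative. The only maximal lottery is therefore uniform on $\{00,11,01\}$.
\end{example}

\begin{corollary}\label{co:price}
Let $n=2$, and let $F$ be a responsive solution that satisfies {\upshape(A1)--(A3)}. In some $2\times2$ game, the only lottery selected by $F$ gives a strictly dominated strategy probability $1/3$. Moreover, $F$ is not invariant under rescaling the payoffs of one player.
\end{corollary}

\begin{remark}
Both parts of (A2) are needed in Theorem~\ref{th:two}. Maximizing the potential component of \citet{CMOP} satisfies every hypothesis except invariance under duplications. Maximizing $g^1+g^2$ satisfies every hypothesis except invariance under nonstrategic changes.
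\end{remark}

\subsection{Any number of players}\label{su:many}

For $f\colon S\to\R$ and $T\subseteq N$, define the dividend
\[
D_Tf(s,t)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(t^U,s^{-U}).
\]

\begin{definition}
A \emph{sharing system} $\alpha$ assigns to each nonempty $T\subseteq N$ real numbers $(\alpha^i_T)_{i\in T}$ with sum $1$. Put
\[
M^\alpha_g(s,t)=\sum_{\emptyset\ne T\subseteq N}\ \sum_{i\in T}\alpha^i_T\,D_Tg^i(s,t).
\]
The system is \emph{reversible} if $M^\alpha_g$ is skew-symmetric for every game $g$. The set of lotteries $\sigma$ with $M^\alpha_g(\sigma,\,\cdot\,)\le0$ is denoted by $\ML^\alpha(g)$.
\end{definition}

The equal shares $\alpha^i_T=1/|T|$ give $M_g$. More generally, any distribution on orders that is invariant under reversal gives a reversible system through \eqref{eq:M}.

\begin{theorem}\label{th:many}
Let $n\ge2$. A solution $F$ satisfies {\upshape(A1)--(A3)} and is efficient if and only if $F=\ML^\alpha$ for a reversible sharing system $\alpha$. The system is determined by $F$. The only anonymous solution in this family is $\ML$. If $n=2$, then $\ML$ is the only member of the family.
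\end{theorem}

\begin{remark}
For $n\ge3$, responsiveness cannot replace efficiency, even under anonymity. In \eqref{eq:M}, let $P_i$ contain each other player independently with probability $1/2$. The resulting matrix is still skew-symmetric, and its optimal strategies form an anonymous and responsive solution that satisfies (A1)--(A3). On $\{0,1\}^n$, this solution selects the zero profile in the common-interest game $s^1s^2s^3-\frac3{10}(s^1+s^2+s^3)$, although the profile of ones pays more. We do not classify the responsive solutions for $n\ge3$.
\end{remark}

%----------------------------------------------------------------------
\appendix
\section{Proofs}\label{ap:proofs}

The proof of Theorem~\ref{th:two} uses Theorem~\ref{th:many}, so it comes last. We write $\one[\,\cdot\,]$ for an indicator and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product.

\subsection*{Proofs of Section~\ref{se:ml}}

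M\"obius inversion gives
\begin{equation}\label{eq:mobius}
f(t^U,s^{-U})=\sum_{T\subseteq U}D_Tf(s,t).
\end{equation}
The dividend $D_Tf(s,t)$ depends on $t$ only through $t^T$. It vanishes if, for some $i\in T$, either $t^i=s^i$ or $f$ does not depend on the strategy of $i$.

\begin{lemma}\label{le:M}
Let $\alpha$ be a sharing system.
\begin{enumerate}[\upshape(a)]
\item $M^\alpha_g$ is linear in $g$ and vanishes on nonstrategic games. Moreover,
\[
M^\alpha_\Psi(s,t)=\Psi(t)-\Psi(s),\qquad M^\alpha_{g\circ\pi}(s,t)=M^\alpha_g(\pi s,\pi t),
\]
for every common-interest game $\Psi$ and arbitrary maps $\pi^i\colon R^i\to S^i$.
\item Equal shares are reversible and give $M^\alpha_g=M_g$.
\item If $\alpha$ is reversible, then $\ML^\alpha$ satisfies {\upshape(A1)--(A3)} and $\ML^\alpha(\Psi)=\Delta(\argmax\Psi)$. For every common-interest game $\Phi$,
\begin{equation}\label{eq:mono}
\tau\in\ML^\alpha(g),\quad\sigma\in\ML^\alpha(g+\Phi)\quad\Longrightarrow\quad\Phi(\sigma)\ge\Phi(\tau).
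\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows from the definition and from \eqref{eq:mobius}.

(b) By \eqref{eq:mobius}, the gain of player $i$ in \eqref{eq:M} is the sum of $D_Tg^i(s,t)$ over the sets $T$ in which she comes last. She comes last in $T\ni i$ with probability $1/|T|$. The reversed order leads from $t$ to $s$ through the same profiles, with opposite gains, so $M_g$ is skew-symmetric.

(c) A zero-sum game with a skew-symmetric matrix has value $0$, so $\ML^\alpha(g)$ is nonempty. The rest of (A1)--(A3) and the formula for $\ML^\alpha(\Psi)$ follow from (a). Finally,
\[
0\ge M^\alpha_{g+\Phi}(\sigma,\tau)=-M^\alpha_g(\tau,\sigma)+\Phi(\tau)-\Phi(\sigma)\ge\Phi(\tau)-\Phi(\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:basic}]
Nonemptiness and part (b) follow from Lemma~\ref{le:M}. Fix $g$ and $t$, and let $\one_t$ be the indicator of $t$. By \eqref{eq:mono}, the intervals $\{\sigma(t):\sigma\in\ML(g+\lambda\one_t)\}$, $\lambda\in\R$, have disjoint interiors. All but countably many of them are therefore points, and Fubini's theorem gives (a).

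For (c), formula \eqref{eq:Mtwo} gives $M_g(\sigma,t)=g^1(t^1,\mu^2)-g^1(\mu^1,t^2)$, where $\mu^1,\mu^2$ are the marginals of $\sigma$. This is nonpositive for all $t$ exactly when both marginals are optimal.

For (d), note that $P_i$ is empty with probability $1/n$. Each term of \eqref{eq:M} is thus nonpositive when $s$ is $1/n$-dominant. In the strict case $M_g(t,s)>0$ for all $t\ne s$, so no other lottery is maximal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:decomp}]
Replacing $g$ by $\gamma\cdot g$, we may assume $\gamma\equiv1$. Let $\Lambda^i$ average the strategy of player $i$ with respect to $\mu^i$, and put
\[
f_T=D_Tf(\mu,\,\cdot\,)=\prod_{i\in T}(\mathrm{Id}-\Lambda^i)\prod_{j\notin T}\Lambda^j\,f .
\]
Then $f=\sum_Tf_T$. Also, $\Lambda^if_T=0$ for $i\in T$ and $\Lambda^if_T=f_T$ for $i\notin T$. The function $\Psi=M_g(\mu,\,\cdot\,)$ equals $\sum_{T\neq\emptyset}|T|^{-1}\sum_{i\in T}g^i_T$. Hence $\Psi(\mu)=0$ and
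\[
\sum_{i\in N}(\mathrm{Id}-\Lambda^i)(g^i-\Psi)=\sum_{T\ne\emptyset}\Bigl(\sum_{i\in T}g^i_T-|T|\,\Psi_T\Bigr)=0.
\]
So $g-\Psi$ is harmonic, which proves \eqref{eq:Psi}.

Since $M_g(\sigma,\sigma)=0$, a lottery $\sigma$ is maximal exactly when it is concentrated on the maximizers of $M_g(\sigma,\,\cdot\,)$. For $n=2$, this function differs from $M_g(\mu,\,\cdot\,)$ by a constant, by \eqref{eq:Mtwo}. This proves (a). Part (b) follows from $\Psi(t^i,\mu^{-i})=g^i(t^i,\mu^{-i})-g^i(\mu)$. By (a), a strictly positive $\mu$ is maximal exactly when $\Psi\equiv0$, which gives (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:leaders}]
Let $K=2\max_{i,s}|g^i(s)|$ and suppose $\beta K\le1$. If $|\xi^i|>\beta K$, player $i$ follows the leader indicated by the sign of $\xi^i$. If $|\xi^i|\le\beta K$, conditioning on $\xi^i$ does not change the law of $(\varepsilon^j)_{j\in N}$, and $\xi^j=\xi^i+\varepsilon^j-\varepsilon^i$. Outside an event of conditional probability $O(\beta)$, the other followers of the second leader are then the players $j$ with $\varepsilon^j>\varepsilon^i$. This set has the law of $P_i$.

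The gain of player $i$ from following the second leader is therefore $\xi^i+\beta m^i+O(\beta^2)$, where $m^i$ is her term in \eqref{eq:M}. The variable $\xi^i$ is symmetric and has density $1/6$ on $[-2,2]$. She thus follows the second leader with probability $1/2+\beta m^i/6+O(\beta^2)$.

After centering and rescaling, the constant-sum game between the leaders converges to $M_g$. Limits of its optimal strategies are optimal in $M_g$.
\end{proof}

\subsection*{Consequences of the axioms of Section~\ref{su:axioms}}

From now on $F$ satisfies (A1)--(A3). The zero game is obtained by duplication from a game with one profile, so $F(0)=\Delta(S)$. Hence, for each $\sigma$, the games $g$ with $\sigma\in F(g)$ form a convex cone that contains the nonstrategic games. We use this fact without further mention.

Consider maps $\kappa^i\colon R^i\to\Delta(S^i)$, which send each profile $r\in R=\prod_iR^i$ to a mixed profile $\kappa(r)$. They define the game $(g\kappa)(r)=g(\kappa(r))$ on $R$. For $\rho\in\Delta(R)$, they also define the lottery $\kappa\rho=\sum_r\rho(r)\kappa(r)$ on $S$.

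\begin{lemma}\label{le:kernel}
If $\kappa\rho\in F(g)$, then $\rho\in F(g\kappa)$.
\end{lemma}

\begin{proof}
We may treat one player at a time, so let $\kappa^j$ be the identity for $j\ne i$. Every game below is obtained from $g$ by giving player $i$ a finite list of mixed strategies.

Suppose that a solution of such a game is invariant under a group of permutations of the list. By (A2) it is a solution of each permuted game. By (A3) it remains a solution when each entry of the list is replaced by the average over its orbit. The entries of an orbit are then duplicates and can be merged.

Fix $m\ge1$ and put $m'=m+|S^i|$. For each $r\in R^i$, choose pure strategies $a_{r,1},\dots,a_{r,m}$ so that each $a\in S^i$ occurs at most $m'\kappa^i(r)(a)$ times. Form a list with an entry $(r,k)$ for each $a_{r,k}$, and one further entry for each $a\in S^i$.

Draw a profile from $\rho$ and replace its $i$th coordinate $r$ by each $(r,k)$ with probability $1/m'$. Put the remaining probability on the further entries, so that the strategy played has law $\kappa^i(r)$. This lottery has image $\kappa\rho$, so it is a solution by (A2).

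Average over the permutations of $k$ and merge. We obtain a solution on the fixed index set $R^i\sqcup S^i$, where $r$ now stands for the empirical distribution of $a_{r,1},\dots,a_{r,m}$. As $m\to\infty$, this distribution tends to $\kappa^i(r)$ and the probability of the further entries tends to $0$. By (A1), $\rho$ is a solution of the game $g\kappa$ enlarged by the unused strategies $S^i$.

To remove them, append $m$ unused duplicates of some $r_0\in R^i$. Average over all permutations of these duplicates and the entries in $S^i$, merge, and let $m\to\infty$. The one remaining extra entry becomes a duplicate of $r_0$, and (A2) removes it.
\end{proof}

\subsection*{Proofs of Section~\ref{su:many}}

In this subsection $F$ is also efficient. A maximizer $t$ of $\Psi$ is the only maximizer of $\Psi+\varepsilon\one_t$, so (A1) gives
\begin{equation}\label{eq:eff}
F(\Psi)=\Delta(\argmax\Psi).
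\end{equation}

For nonempty $T\subseteq N$, give the players in $T$ the strategies $\pm1$, and give every other player a single strategy. Let $\chi(s)=\prod_{i\in T}s^i$ and $e=(1,\dots,1)\in\R^T$. For $w\in\R^T$, let $w\chi$ be the game that pays $w^i\chi$ to each $i\in T$ and $0$ to the others. Define
\[
\sigma_u=2^{-|T|}(1+u\chi),\qquad I_T(w)=\{u\in[-1,1]:\sigma_u\in F(w\chi)\}.
\]
These games determine the sharing system, and with it all pure solutions.

\begin{lemma}\label{le:pure}
Each $I_T(w)$ is a nonempty interval, and $I_T(w+\lambda e)\subseteq(0,1]$ for large $\lambda$. There is a sharing system $\alpha$ such that
\begin{enumerate}[\upshape(a)]
\item $0\in I_T(w)$ if and only if $\langle\alpha_T,w\rangle=0$;
\item for every game $g$ and profile $s$, we have $s\in F(g)$ if and only if $M^\alpha_g(s,\,\cdot\,)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The game $w\chi$ is invariant under changing an even number of signs. The average of a solution over these changes is again a solution, and it has the form $\sigma_u$. So $I_T$ has nonempty convex values and a closed graph. Changing one sign gives $I_T(-w)=-I_T(w)$. By \eqref{eq:eff}, $I_T(e)=\{1\}$. Hence $I_T(w+\lambda e)$ is contained in $(0,1]$ for large $\lambda$, and in $[-1,0)$ for large $-\lambda$.

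(a) The sets of $\lambda$ for which $I_T(w+\lambda e)$ meets $[0,1]$ and $[-1,0]$, respectively, are closed and nonempty, and they cover $\R$. They therefore intersect, so $0\in I_T(w+\lambda e)$ for some $\lambda$. The set $W_T=\{w:0\in I_T(w)\}$ is a linear subspace that does not contain $e$, and we have just shown that $W_T+\R e=\R^T$. Thus $W_T$ is the kernel of a unique $\alpha_T$ with $\langle\alpha_T,e\rangle=1$.

(b) Let $t^i\ne s^i$ for all $i\in T$. For $i\in T$, let $\kappa^i$ send $t^i$ to $+1$ and every other strategy to the uniform distribution on $\pm1$. Then $\kappa(s)=\sigma_0$. By Lemma~\ref{le:kernel}, $s$ is a solution of the game $r\mapsto w\,\one[r^T=t^T]$ for every $w\in W_T$.

Put $\Psi=M^\alpha_g(s,\,\cdot\,)$. By \eqref{eq:mobius}, up to a nonstrategic game, $g-\Psi$ is the sum of such games over all $T$ and $t^T$, with coefficients
\[
w^i=D_Tg^i(s,t)-\sum_{j\in T}\alpha^j_TD_Tg^j(s,t),\qquad i\in T.
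\]
Each of these vectors lies in $W_T$. So $s$ is a solution of both $g-\Psi$ and $\Psi-g$. It follows that $s\in F(g)$ if and only if $s\in F(\Psi)$. Since $\Psi(s)=0$, \eqref{eq:eff} gives the claim.
\end{proof}

To pass from pure solutions to correlated ones, we place the lottery on the diagonal of a larger game.

\begin{lemma}\label{le:diag}
Let $\sigma\in F(g)$, and let $E\subseteq S$ contain the support of $\sigma$. Suppose that $|E|\le2$ or that $\alpha_{\{1,2\}}=(\frac12,\frac12)$. If $A$ is a skew-symmetric matrix on $E\times E$ with $A\le M^\alpha_g$ entrywise, then $A(\sigma,t)\le0$ for all $t\in E$.
\end{lemma}

\begin{proof}
Give every player the strategy set $E$, and let $\hat g(r_1,\dots,r_n)=g(r_1^1,\dots,r_n^n)$. Write $\hat s=(s,\dots,s)$, and let $\hat\sigma$ be the image of $\sigma$ on this diagonal. Lemma~\ref{le:kernel} gives $\hat\sigma\in F(\hat g)$, and Lemma~\ref{le:M}(a) gives $M^\alpha_{\hat g}(\hat s,\hat t)=M^\alpha_g(s,t)$.

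Put $\psi=A(\sigma,\,\cdot\,)$ and $B(s,t)=A(s,t)-\psi(t)+\psi(s)$. Then $\psi(\sigma)=0$. The matrix $B$ is skew-symmetric, and its rows and columns lie in $V=\{X\in\R^E:X(\sigma)=0\}$. Choose a basis $(X_k)$ of $V$, with values in $[-1,1]$, that is orthogonal for the semidefinite form $\sum_s\sigma(s)X(s)Y(s)$. We can write
\[
B(s,t)=\sum_{k<l}a_{kl}\bigl(X_k(t)X_l(s)-X_k(s)X_l(t)\bigr).
\]
If $|E|\le2$, the sum is empty.

Let $z$ be the game with $z^1=-z^2=\sum_{k<l}a_{kl}X_k(r_1)X_l(r_2)$ and zero payoffs for the other players. Under either hypothesis, $M^\alpha_z(\hat s,\hat t)=B(s,t)$. For $k<l$, let players $1$ and $2$ turn their strategies into random signs with means $X_k(r_1)$ and $X_l(r_2)$. By orthogonality, this sends $\hat\sigma$ to the uniform lottery on $\{\pm1\}^2$. Lemmas~\ref{le:pure}(a) and~\ref{le:kernel} then give $\hat\sigma\in F(-z)$.

Define $\Psi(\hat s)=\psi(s)$ on the diagonal and $\Psi=-L$ off it, and put $h=\Psi-\hat g+z$. For $s,t\in E$,
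\[
M^\alpha_h(\hat s,\hat t)=A(s,t)-M^\alpha_g(s,t)\le0 .
\]
For large $L$, we also have $M^\alpha_h(\hat s,\,\cdot\,)\le0$ off the diagonal. By Lemma~\ref{le:pure}(b), every $\hat s$ belongs to $F(h)$, and so does $\hat\sigma$ by convexity. Since $\Psi=h+\hat g-z$, we obtain $\hat\sigma\in F(\Psi)$. Efficiency yields $\psi\le\psi(\sigma)=0$.
\end{proof}

Put $c_g(s,t)=M^\alpha_g(s,t)+M^\alpha_g(t,s)$. If $s$ and $t$ differ only in coordinates $1$ and $2$, expanding the dividends gives
\begin{equation}\label{eq:pair}
c_g(s,t)=\sum_{i=1}^2\bigl(2\alpha^i_{\{1,2\}}-1\bigr)D_{\{1,2\}}g^i(s,t).
\end{equation}

\begin{lemma}\label{le:rev}
The sharing system of Lemma~\ref{le:pure} is reversible.
\end{lemma}

\begin{proof}
Suppose not. Let $T$ have least cardinality among the sets for which $c_g(s,t)\ne0$ for some game and some profiles that differ exactly on $T$. By Lemma~\ref{le:M}(a), we may take the game on $\{\pm1\}^T$, with $s=e$ and $t=-e$.

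Such a game is a sum of a game $w\chi$, a nonstrategic game, and games that do not depend on the strategy of some player in $T$. By Lemma~\ref{le:M}(a) and the choice of $T$, only $w\chi$ contributes to $c_g$. So we may assume $g=w\chi$ and $c_0=c_g(e,-e)>0$. Relabeling gives $c_g(r,-r)=\chi(r)c_0$ for every $r$. Since $c_g$ is symmetric, $\chi(-e)=1$, that is, $|T|$ is even.

Adding $\lambda e$ to $w$ does not change $c_g$. We may therefore assume that $I_T(w)$ contains some $u>0$. Let one player $i\in T$ turn her sign $s^i$ into a random sign with mean $us^i$. This sends $\sigma_1$ to $\sigma_u$ and turns $g$ into $ug$. By Lemma~\ref{le:kernel}, $\sigma_1\in F(g)$.

The lottery $\sigma_1$ is uniform on $E=\{\chi=1\}$, which contains $e$ and $-e$. On $E\times E$, the function $c_g$ equals $c_0$ at antipodal pairs and $0$ elsewhere. Start from the skew-symmetric matrix $M^\alpha_g-c_g/2$, add $\pm c_0/2$ at $(e,-e)$, and subtract the same amount at $(-e,e)$. This gives two skew-symmetric matrices $A_\pm\le M^\alpha_g$.

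Lemma~\ref{le:diag} applies to both. Indeed, if $|T|=2$, then $|E|=2$. If $|T|>2$, then \eqref{eq:pair} and the choice of $T$ give $\alpha_{\{1,2\}}=(\frac12,\frac12)$. So the two functions $A_\pm(\sigma_1,\,\cdot\,)$ are nonpositive on $E$. They have mean zero under $\sigma_1$, so both vanish on $E$. But they differ at $-e$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
One direction is Lemma~\ref{le:M}(c). Conversely, let $F$ be efficient and satisfy (A1)--(A3), and take $\alpha$ from Lemma~\ref{le:pure}. By Lemma~\ref{le:rev} and \eqref{eq:pair}, we may apply Lemma~\ref{le:diag} with $E=S$ and $A=M^\alpha_g$. This gives $F(g)\subseteq\ML^\alpha(g)$ for every $g$.

Fix $\Phi\colon S\to\R$ and choose $\tau_\varepsilon\in F(g+\varepsilon\Phi)$ for $\varepsilon>0$. By \eqref{eq:mono}, $\Phi(\tau_\varepsilon)$ is at least the maximum of $\Phi$ over $\ML^\alpha(g)$. The limit points of $\tau_\varepsilon$, as $\varepsilon\downarrow0$, belong to $F(g)$. Thus every linear functional has the same maximum on the compact convex sets $F(g)$ and $\ML^\alpha(g)$, and they coincide.

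A profile $s$ is $\alpha$-maximal in the game $w\,\one[r^T=t^T]$ of Lemma~\ref{le:pure} exactly when $\langle\alpha_T,w\rangle\le0$. So $F$ determines $\alpha$. If $F$ is anonymous, each $\alpha_T$ is invariant under permutations of $T$, and $\alpha^i_T=1/|T|$. If $n=2$, the same conclusion follows from \eqref{eq:pair}.
\end{proof}

\subsection*{Proofs of Section~\ref{su:two}}

Now let $n=2$, and let $F$ be responsive and satisfy (A1)--(A3). We no longer assume efficiency. Responsiveness at $g=0$ shows that every solution of a subsidy $b$ maximizes both $b^1$ and $b^2$. Perturbing $b$ to single out any one pair of maximizers and using (A1), we get
\begin{equation}\label{eq:subsidy}
F(b)=\Delta\bigl(\argmax b^1\times\argmax b^2\bigr).
\end{equation}

For $w,b\in\R^2$, let $g_{w,b}$ be the game on $\{0,1\}^2$ with payoffs
\[
g^i_{w,b}(s)=w^is^1s^2+b^is^i .
\]
For a lottery $\sigma$ on $\{0,1\}^2$, let $x(\sigma)\in[0,1]^2$ be the mean of $s$, and let $v(\sigma)$ be the covariance of $s^1$ and $s^2$.

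\begin{lemma}\label{le:onto}
For all $w\in\R^2$ and $x\in(0,1)^2$, there are $b\in\R^2$ and $\sigma\in F(g_{w,b})$ with $x(\sigma)=x$.
\end{lemma}

\begin{proof}
As $|b|\to\infty$, every limit point of $g_{w,b}/|b|$ is a nonzero subsidy. By (A1) and \eqref{eq:subsidy}, there is therefore $K>0$ such that $\langle b,x(\sigma)-x\rangle>0$ whenever $|b|=K$ and $\sigma\in F(g_{w,b})$.

By Kakutani's theorem, there are $b$ and $\sigma\in F(g_{w,b})$ such that $b$ minimizes $\langle\,\cdot\,,x(\sigma)-x\rangle$ on the disk of radius $K$. If $x(\sigma)\ne x$, then $|b|=K$ and the minimum is negative, which is impossible.
\end{proof}

A \emph{test} consists of a game $g_{w,b}$, a solution $\sigma\in F(g_{w,b})$, and an arbitrary lottery $\tau$, such that $x=x(\sigma)$ and $y=x(\tau)$ are rational. To a test we attach two vectors $p,q\in\R^2$, given by
\[
p=\bigl(v(\tau)-v(\sigma)\bigr)w,\qquad q^i=(y^i-x^i)\bigl(2b^i+w^i(x^j+y^j)\bigr),
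\]
where $j$ is the opponent of $i$. The next lemma produces the co-measure.

\begin{lemma}\label{le:sep}
There are $\theta\in\R^2$ and $\gamma\in\R^2_+$, not both zero, such that $\langle\theta,p\rangle+\langle\gamma,q\rangle\le0$ for every test.
\end{lemma}

\begin{proof}
By the separation theorem, it suffices to show that the convex cone generated by the vectors $(p,q)$ does not meet $\{0\}\times(0,\infty)^2$. Suppose that a positive combination of finitely many of them equals $(0,\bar q)$, with $\bar q^1,\bar q^2>0$. Let $m\ge2$ be a common denominator of the means in these tests.

Give both players the strategy set $\{1,2\}\times\{1,\dots,m\}$, and call the first coordinate the block. Let $d_k$ be the uniform lottery on the $m$ profiles at which both players choose the same strategy of block $k$.

Fix one of the tests. Each of $\sigma$ and $\tau$ is the average of $m$ product lotteries. To see this, list $m$ values of $s^1$ with the right frequencies, and pair each with the conditional law of $s^2$. Let $\kappa$ assign the factors for $\sigma$ to the strategies of block $1$, and those for $\tau$ to the strategies of block $2$. Then $\kappa d_1=\sigma$, so $d_1\in F(g_{w,b}\kappa)$.

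Average this game over all permutations within each block, applied to both players at once. These permutations preserve $d_1$, so $d_1$ remains a solution. Write $(x_1,v_1)=(x,v(\sigma))$ and $(x_2,v_2)=(y,v(\tau))$. At the profile $((k,a),(l,a'))$, the averaged game pays player $i$
\[
g^i_{w,b}(x^1_k,x^2_l)+\one[k=l]\,w^iv_k\,J(a,a'),
\]
where $J(a,a)=1$ and $J(a,a')=-1/(m-1)$ for $a\ne a'$.

Let $G$ be the given positive combination of these averaged games, and let $G'$ be obtained from $G$ by exchanging the blocks. Then $d_1\in F(G)$ and $d_2\in F(G')$. Because the vectors $p$ cancel, the coefficient of $J$ in $G^i$ is the same in both blocks. Hence $G'-G$ depends only on $(k,l)$.

The difference $G'-G$ changes sign when both blocks are exchanged, so each of its payoffs is a function of $k$ plus a function of $l$. A test contributes $q^i$ to the advantage of block $1$ over block $2$ for player $i$. Up to a nonstrategic game, $G'-G$ is therefore the subsidy $\bar b$ that pays $\bar q^i$ to player $i$ for choosing block $1$.

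So $d_2\in F(G+\bar b)$. By \eqref{eq:subsidy}, $d_2\in F(-\bar b)$, and hence $d_2\in F(G)$. Both $d_1$ and $d_2$ are thus solutions of $G$, and $\bar b$ favors $d_1$ for both players. Responsiveness gives $d_2\notin F(G+\bar b)$, a contradiction.
\end{proof}

\begin{lemma}\label{le:lower}
We have $\gamma^1,\gamma^2>0$. The solution $F'$ defined by $F'(\gamma\cdot g)=F(g)$ satisfies $F'(\Psi)\supseteq\Delta(\argmax\Psi)$ for every common-interest game $\Psi$.
\end{lemma}

\begin{proof}
Fix $w$ and a rational $x\in(0,1)^2$, and take $b$ and $\sigma$ from Lemma~\ref{le:onto}. By Lemma~\ref{le:sep} and continuity, $\langle\theta,p\rangle+\langle\gamma,q\rangle\le0$ for every lottery $\tau$, with equality at $\tau=\sigma$. Write $y=x(\tau)$, so that $v(\tau)=\tau(1,1)-y^1y^2$. After dropping constants, we see that $\sigma$ maximizes
\[
H(\tau)=\langle\theta,w\rangle\,\tau(1,1)+\langle\gamma-\theta,w\rangle\,y^1y^2+k_1y^1+k_2y^2,
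\]
where
\[
k_1=2\gamma^1b^1+(\gamma^1w^1-\gamma^2w^2)x^2,\qquad k_2=2\gamma^2b^2-(\gamma^1w^1-\gamma^2w^2)x^1 .
\]

First take $x=(\frac14,\frac12)$. For $y$ near $x$, there is a lottery with mean $y$ and $\tau(1,1)=4\sigma(1,1)y^1$. It equals $\sigma$ at $y=x$. Along these lotteries, $H$ is $\langle\gamma-\theta,w\rangle y^1y^2$ plus an affine function of $y$. Such a function has a local maximum only if $\langle\gamma-\theta,w\rangle=0$. Since $w$ is arbitrary, $\theta=\gamma$. In particular $\gamma\ne0$, and $H$ is linear in $\tau$.

Next let $\langle\gamma,w\rangle>0$ and $0<x^1<x^2<1$. Among the lotteries with mean $x$, the lottery $\sigma$ then maximizes the probability of $(1,1)$. So $\sigma(1,0)=0$ and the other three profiles have positive probability. The function $H$ must be constant on these three profiles, which gives
\begin{equation}\label{eq:k}
k_2=0,\qquad k_1=-\langle\gamma,w\rangle .
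\end{equation}

Apply \eqref{eq:k} with $w=(1,1)$. If $\gamma^2=0$, it gives $x^1=0$. If $\gamma^1=0$, it gives $x^2=1$. Both are false, so $\gamma^1,\gamma^2>0$.

Now apply \eqref{eq:k} with $w^i=1/\gamma^i$. It gives $b^2=0$ and $\gamma^1b^1=-1$. Up to a nonstrategic game, $\gamma\cdot g_{w,b}$ is then the common-interest game $s^1s^2-s^1=-\one_{(1,0)}$. As $x$ varies, the lotteries $\sigma$ are dense among those that avoid $(1,0)$. By (A1), all lotteries that avoid $(1,0)$ belong to $F'(-\one_{(1,0)})$.

The solution $F'$ also satisfies (A1)--(A3). By Lemma~\ref{le:kernel}, for any $S$ and $t\in S$, every lottery that avoids $t$ belongs to $F'(-\one_t)$. Finally, up to a constant, $\Psi$ is a positive combination of the games $-\one_t$ with $t\notin\argmax\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The solution $g\mapsto\ML(\gamma\cdot g)$ satisfies (A1)--(A3) by Lemma~\ref{le:M}. For a subsidy $b$, the game $\gamma\cdot b$ differs from the common-interest game $\gamma^1b^1+\gamma^2b^2$ by a nonstrategic game. So \eqref{eq:mono} gives responsiveness.

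Conversely, let $F$ be responsive and satisfy (A1)--(A3). The solution $F'$ of Lemma~\ref{le:lower} has the same properties. We show that it is efficient.

Let $\sigma\in F'(\Psi)$ and $t\in S$. As in Lemma~\ref{le:diag}, give both players the strategy set $S$, so that $\hat\sigma\in F'(\hat\Psi)$. Let $\Phi$ be $0$ on the diagonal and $-L$ off it. Let $b$ be the subsidy with $b^i(r_i)=\Psi(r_i)/2$. For large $L$, the function $\Phi+b^1+b^2-\hat\Psi$ is zero on the diagonal and negative elsewhere. By Lemma~\ref{le:lower}, $\hat\sigma$ is a solution of this common-interest game. Adding $\hat\Psi$ gives $\hat\sigma\in F'(\Phi+b)$.

Lemma~\ref{le:lower} also gives $\hat\sigma,\hat t\in F'(\Phi)$. Since $b^i(\hat\sigma)=\Psi(\sigma)/2$ and $b^i(\hat t)=\Psi(t)/2$ for both players, responsiveness implies $\Psi(t)\le\Psi(\sigma)$. So $F'$ is efficient. By Theorem~\ref{th:many}, $F'=\ML$, that is, $F(g)=\ML(\gamma\cdot g)$.

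By Proposition~\ref{pr:decomp}(c), the uniform lottery on $\{\pm1\}^2$ belongs to $F(w\chi)$ exactly when $\langle\gamma,w\rangle=0$. So $F$ determines $\gamma^1/\gamma^2$. Exchanging the players inverts this ratio, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:price}]
Take $\gamma$ from Theorem~\ref{th:two}. For the first claim, choose $g$ so that $\gamma\cdot g$ is the game of Example~\ref{ex:dominated}. For the second, invariance under rescaling one player's payoffs would let two different ratios $\gamma^1/\gamma^2$ represent $F$.
\end{proof}

%----------------------------------------------------------------------
\section{List of symbols}

\noindent
\begin{tabular}{@{}ll}
$b$ & subsidy\\
$D_T$ & dividend of the set of players $T$\\
$F$ & solution\\
$M_g$, $M^\alpha_g$ & net-gain matrices\\
$\ML$, $\ML^\alpha$ & sets of maximal lotteries\\
$\alpha$ & sharing system\\
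$\gamma$ & constant co-measure vector\\
$\kappa$ & maps from strategies to mixed strategies\\
$\mu$ & profile of mixed strategies, used as weights\\
$\sigma$, $\tau$ & lotteries over strategy profiles\\
$\chi$ & product of the signs chosen by the players in $T$\\
$\Psi_{\mu,\gamma}$ & potential of the $(\mu,\gamma)$-potential component
\end{tabular}

\end{document}
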